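# Wigner–Dyson oscillations and the Thouless energy in the non-ergodic phase of the unitary Lévy Rosenzweig–Porter model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complex Hermitian Lévy Rosenzweig–Porter ensemble, with a smooth positive density of diagonal disorder, throughout its non-ergodic extended phase $1<\gamma<\mu<2$. We prove that the level statistics at a fixed energy converge to those of the GUE. We then determine the two-level correlation function $R(\omega)$, smoothed on a scale slightly below the level spacing $\Delta$, for all $\omega$ much smaller than the miniband width $\Gamma$. Its oscillations decay as $\exp(-\omega^2/E_{Th}^2)$, where $E_{Th}=\sqrt{\Delta\Gamma/2\pi}$ spans polynomially many spacings. This proves the functional form that Safonova, Lunkin and Feigel'man obtained by supersymmetry. It also corrects their value of $\Gamma$: the inverse width is the averaged local decay time plus an explicit term of the same order. We also obtain the centered density correlators of all orders at the Thouless scale, and the fractal dimension $(\mu-\gamma)/(\mu-1)$ of typical eigenvectors.

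## 1 Introduction

A disordered quantum system can fail to be ergodic without being localized. The simplest matrix model with such a non-ergodic extended (NEE) phase is the Rosenzweig–Porter (RP) ensemble, a random diagonal matrix with a weak Gaussian perturbation [3]. Effective hopping amplitudes in many-body systems appear to be broadly distributed, which led Biroli and Tarzia [2] to the Lévy-RP ensemble. Its off-diagonal entries have typical size $N^{-\gamma/\mu}$ and a power-law tail of index $\mu$.

For $1<\mu<2$ the predicted phases are ergodic at $\gamma<1$, NEE at $1<\gamma<\mu$, and localized at $\gamma>\mu$. In the NEE phase an eigenvector should occupy $N^D$ sites, with $D=(\mu-\gamma)/(\mu-1)$, and the levels should form minibands of width $\Gamma\sim N^{D-1}$. See [2,5,6] for the physical analysis.

Using supersymmetry, Safonova, Lunkin and Feigel'man [1] predicted that for $\omega\ll\Gamma$

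$$
R(\omega)\approx 1+\frac{\Delta}{\pi\Gamma}-\frac{\Delta^2}{2\pi^2\omega^2}\Big[1-\cos\Big(\frac{2\pi\omega}{\Delta}\Big)e^{-2\pi\omega^2/\Delta\Gamma}\Big],\tag{1}
$$

where $1/\Gamma$ is the local decay time averaged over a Lévy distribution. The same functional form had been found for the Gaussian model [4]; see also the exact formulas of [7]. The recent replica analysis of generalized RP models [8] excludes entries of infinite variance.

The rigorous theory of RP models concerns light tails. For Gaussian perturbations one knows Wigner–Dyson statistics [9], non-ergodic delocalization [10,11] and mesoscopic central limit theorems [12]. Local laws are known for Wigner perturbations with all moments finite [13]. For Lévy matrices without a dominant diagonal, Aggarwal, Lopatto and Yau [14] proved GOE statistics, and a global central limit theorem is given in [15]. To our knowledge even the sine kernel has not been established in the literature for the Lévy-RP ensemble.

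Formula (1) asks for much more than the sine kernel. At $\omega\sim E_{Th}$ its nontrivial terms have size $N^{-D}$, and the two levels are $N^{D/2}$ spacings apart. Mesoscopic expansions such as [16] average these oscillations out.

We prove (1) for all $1<\gamma<\mu<2$, with an error that at $\omega\sim E_{Th}$ is of smaller order than these terms. We assume complex entries with uniform phases and a power-law tail, and a smooth positive diagonal density; these are conditions (L) and (D) below. Correlation functions are smoothed on a scale $o(\Delta)$. The proof shows that, at this accuracy, the spectrum is a sine process whose intensity is a Gaussian random variable. The variance of the intensity determines $\Gamma$, and the result, Eq. (3), differs from the value in [1] for every $\mu\in(1,2)$.

The main idea is the following. Measure energy in units of $\Gamma$. Entries smaller than $a\ll1$ produce a golden-rule width $t\sim a^{2-\mu}$, and $t\gg a$ precisely because $\mu>1$. We construct a matrix with a GUE component of strength $t$ whose entries match arbitrarily many moments of the original entries on each cell of size $a$. That component bounds the Green function by about $1/t$, so the comparison is an expansion in $a/t$, accurate to any power of $N$. The microscopic problem is thereby reduced to density fluctuations on a scale only slightly below $\Gamma$. We compute these by a tree expansion and a cavity argument.

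Trading small Lévy entries for a Gaussian matrix is an idea of [14], where three moments are matched. We also use moment comparison [17], its self-consistent form [18], the reverse heat flow [19], the characteristic flow [10], the kernel of [20,21] and Stein's method. Moving diagonal entries into the complex plane goes back at least to [22]. Fractional-moment cavity equations for heavy tails appear in [23] and, for this model, in [5].

Sec. 2 defines the model. Sec. 3 reduces it to a determinantal process with random intensity. Sec. 4 states and proves the main theorems, and Sec. 5 discusses them. Appendices A–E supply the proofs for Sec. 3.

## 2 Definitions

### 2.1 The matrix ensemble

Fix $1<\gamma<\mu<2$, $\sigma>0$ and $E\in\mathbb R$. Put $\alpha=\mu/2$, and write $\Gamma_{\!e}$ for Euler's Gamma function. Let $H=H_D+H_L$ be an $N\times N$ Hermitian matrix with independent entries on and above the diagonal. The matrix $H_D$ is diagonal. The matrix $H_L$ has zero diagonal, and $(H_L)_{ij}=\sigma N^{-\gamma/\mu}X_{ij}$ for $i<j$, where the $X_{ij}$ are copies of a variable $X$. We assume:

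**(L)** The phase of $X$ is uniform and independent of $|X|$. For large $x$, the law of $|X|^2$ has density $\frac{\alpha}{\Gamma_{\!e}(1-\alpha)}x^{-1-\alpha}(1+O(x^{-\delta_0}))$, with $\delta_0>0$.

**(D)** The entries of $H_D$ have a smooth density $p>0$, and $\int|p^{(j)}/p|^q\,p<\infty$ for all $j,q\ge1$.

Gaussian and Cauchy densities satisfy (D). Under (D), the Stieltjes transform $m_p(z)=\int p(x)(x-z)^{-1}dx$ and its derivative are bounded in the upper half-plane.

Let $A$ be the one-sided stable variable, so that

$$\mathbb Ee^{-\tau A}=e^{-\tau^\alpha},\qquad \mathbb EA^q=\Gamma_{\!e}(1-q/\alpha)/\Gamma_{\!e}(1-q)\quad(q<\alpha).$$

The choice $|X|^2=A$ satisfies (L). It gives the ensemble of [1], whose calculation also drops the diagonal of $H_L$.

### 2.2 Correlation functions and energy scales

Let $\lambda_n$ be the eigenvalues. Fix a probability density $\varphi\in C_c^\infty(\mathbb R)$ and set $\varphi_r(x)=\varphi(x/r)/r$. The resolution $r$ satisfies $Nr\to0$ and $Nr=N^{-o(1)}$; an example is $r=1/(N\log N)$. Define

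$$
\rho(x)=\sum_n\varphi_r(E+x-\lambda_n),\qquad
\rho_k(x_1,\dots,x_k)=\mathbb E\sum_{n_1,\dots,n_k\text{ distinct}}\ \prod_{i}\varphi_r(E+x_i-\lambda_{n_i}),
$$

$$
\Delta=\frac1{\rho_1(0)},\qquad R(\omega)=\frac{\rho_2(\omega/2,-\omega/2)}{\rho_1(\omega/2)\,\rho_1(-\omega/2)}.
$$

The scale $\Gamma_*$ of the imaginary part of the self-energy, the miniband width and the Thouless energy are defined by

$$
\Gamma_*^{\mu-1}=\sigma^\mu N^{1-\gamma}p(E)\,\frac{\sqrt\pi\,\Gamma_{\!e}(\frac{\mu-1}2)\,\Gamma_{\!e}(2-\frac2\mu)}{\Gamma_{\!e}(\frac\mu2)^2},\tag{2}
$$

$$
\frac1\Gamma=\frac1{2\Gamma_*}\left[\Gamma_{\!e}\Big(1+\frac2\mu\Big)+\frac{2-\mu}{\mu(\mu-1)\,\Gamma_{\!e}(2-\frac2\mu)}\right],\qquad E_{Th}=\sqrt{\frac{\Delta\Gamma}{2\pi}}.\tag{3}
$$

### 2.3 Miniband units

Dividing $H$ by $\sigma$, we may assume $\sigma=1$. Put

$$D=\frac{\mu-\gamma}{\mu-1},\qquad M=N^D,\qquad W=N/M,\qquad \beta=W^{1-\mu}=N^{1-\gamma}.$$

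*In Sec. 3 and in all proofs, $H$ is replaced by $W(H-E)$.* The diagonal entries $v_i$ then have density $W^{-1}p(E+v/W)$, and the off-diagonal entries are $h_{ij}=M^{-1/\mu}X_{ij}$. The widths $\Gamma$ and $\Gamma_*$ become constants, while $Mr\to0$ and $Mr=N^{-o(1)}$.

For $z=x+i\eta$ with $\eta>0$, let

$$G=(H-z)^{-1},\qquad F=\operatorname{Tr}G,\qquad \Xi=\frac{F-\mathbb EF}{\sqrt M},\qquad \Theta=\max_{i,j}|G_{ij}|.$$

We write $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$ for random variables. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-n})$ for every $n$. The notation $Y\prec Y'$ means that $|Y|\le N^\delta Y'$ w.o.p. for every $\delta>0$. Constants $c,C$ do not depend on $N$.

## 3 Gaussian component and saddle point equation

### 3.1 Fluctuations of the Green function

Call a Hermitian matrix with independent entries *admissible* if two conditions hold:

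- The diagonal entries have a common density $W^{-1}p_0(E+v/W)$, with $\|p_0^{(j)}\|_{L^1}\le C_j$ for all $j$.
- The entries above the diagonal have a common law, invariant under $h\to-h$ and $h\to\bar h$, with $\mathbb E\min(1,|h|^2/W^2)\le C\beta/N$.

The matrix $H$ is admissible. The next two statements are proved in Appendices A and B.

**Proposition 1.** *For an admissible matrix, uniformly in $x\in\mathbb R$ and $M^{-1/2}\le\eta\le N$,*

$$|M^{-1}\mathbb EF-m_{p_0}(E+z/W)|\le C\beta\log N,\qquad \|\Xi\|_k\le C_k(1+\eta^{-1}\log N)^{1/2}\quad\text{for all }k.$$

**Proposition 2.** *Let $\mathcal V=2\pi p(E)/\Gamma$. For each $k_0$ there is $\kappa_0>0$ such that, for the matrix $H$ and uniformly in $|x|\le2$, $N^{-\kappa_0}\le\eta\le1$,*

$$\|\Xi\|_{k_0}\le C,\qquad \mathbb E|\Xi|^2=\mathcal V+O(\eta).$$

*If also $\eta\to0$, then $\operatorname{Im}\Xi$ converges in law to a centered Gaussian of variance $\mathcal V/2$.*

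### 3.2 Extraction of a Gaussian component

Fix an even $k_0\ge4$ and put $\varepsilon=\max(\beta^{1/2},M^{-1/4})$. Choose any $\kappa>0$ so small that $2\kappa\le\kappa_0$, $N^\kappa\le M^{1/10}$ and $\varepsilon N^\kappa\to0$. Let $\kappa'=\kappa(\mu-1)/10$, and take an integer $K\ge(3k_0+2)/\kappa'$. With a small constant $c_K>0$, define

$$a=N^{-\kappa},\qquad t=c_Ka^{2-\mu},\qquad s=t/M.$$

For large $N$,

$$t\ge N^{-\kappa},\qquad a/t\le N^{-9\kappa'}.\tag{4}$$

Appendix C constructs an admissible matrix $H_0$ with $\|p_0-p\|_{L^1}\le C/N$. We set $H_t=H_0+\sqrt s\,U$, where $U$ is an independent GUE matrix with $\mathbb E|U_{ij}|^2=1$.

Let $m_0(z)=M^{-1}\operatorname{Tr}(H_0-z)^{-1}$. Call $H_0$ *regular* if

$$|m_0(z)-m_p(E+z/W)|\le\varepsilon\qquad\text{whenever }|z|\le N,\ \operatorname{Im}z\ge t^2.$$

In terms of Fourier transforms, $|m_{p_0}-m_p|\le\int|\hat p_0-\hat p|\le CN^{-1/2}$. Proposition 1 and a union bound over a fine grid therefore show that $H_0$ is regular w.o.p.

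Put $c_1=p(E)$ and $\mathfrak m=m_p(E+i0)$, so that $\operatorname{Im}\mathfrak m=\pi c_1$. For regular $H_0$, Cauchy's estimate gives

$$t|m_0'(z)|\le C\varepsilon\qquad(|z|\le N/2,\ \operatorname{Im}z\ge c_1t/2).\tag{5}$$

For $|\operatorname{Re}z|<2$ and $-c_1t<\operatorname{Im}z<2$, consider the saddle point equation

$$\zeta=z+t\,m_0(\zeta).\tag{6}$$

Its right side is a contraction of the disc $|\zeta-z-t\mathfrak m|\le c_1t$. The solution $\zeta(z)$ defines a holomorphic function $m_t(z)=m_0(\zeta(z))$ with $|m_t-\mathfrak m|\le C\varepsilon$. If $H_0$ is not regular, set $m_t=\mathfrak m$. The *random intensity* is $\varrho(x)=\frac M\pi\operatorname{Im}m_t(x)$. For $|x|\le1$ it satisfies the deterministic bounds

$$\varrho(x)=Mp(E)(1+O(\varepsilon)),\qquad |\varrho'(x)|\le CM\varepsilon/t=o(M).\tag{7}$$

Appendix D proves the following two statements.

**Proposition 3.** *For the matrix $H_t$ and $|x|\le1$, we have $F-Mm_t\prec1/\eta$ if $t^2\le\eta\le1$, and $\Theta\prec1/t$ if $1/M\le\eta\le1$.*

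**Proposition 4.** *Let $Z_1,\dots,Z_n$ be finitely many observables, each of one of two types:*

- *$\eta F(x+i\eta)$, with $|x|\le1$ and $1/M\le\eta\le1$;*
- *$\operatorname{Tr}\psi(H)$, with $\psi$ supported in a subinterval of $[-1,1]$ of length $O(r)$, and $|\psi^{(j)}|\le C_jr^{-j}$.*

*If $f$ and its derivatives up to order $K+1$ are bounded by $B$ on the range of the $Z_i$, then the expectations of $f(Z_1,\dots,Z_n)$ for $H$ and for $H_t$ differ by at most $CBN^{-3k_0}$. Moreover, with probability tending to one, $H$ satisfies $\sup_{|x|\le1}\Theta(x+i/M)\le N^{2\kappa}$.*

### 3.3 Sine kernel with random intensity

Write $S_\rho(x)=\sin(\pi\rho x)/(\pi x)$, with $S_\rho(0)=\rho$. Appendix E proves:

**Proposition 5.** *Given a regular $H_0$, the eigenvalues of $H_t$ in $[-1,1]$ form a determinantal process with kernel*

$$\mathcal K(x,y)=S_{\bar\varrho}(x-y)+O\big(\varepsilon\sqrt{M/t}+1/t\big),$$

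*where $\bar\varrho$ is the mean of $\varrho$ between $x$ and $y$. The error is uniform in $H_0,x,y$, and is $o(\sqrt M)$.*

For irregular $H_0$ we set $\mathcal K(x,y)=S_{Mp(E)}(x-y)$. It remains to find the law of $\varrho$ on the real axis.

**Proposition 6.** *Let $k<k_0$ and $\vartheta_N\to0$. On an enlarged probability space there is a centered Gaussian variable $\chi$ of variance $Mp(E)/(\pi\Gamma)$ such that*

$$\sup_{|x|\le\vartheta_N}\|\varrho(x)-\mathbb E\varrho(x)-\chi\|_k=o(\sqrt M).$$

*Proof.* Let $\Xi_t=\sqrt M(m_t-\mathbb Em_t)$. Proposition 4 transfers the mean of $F$, and the moments and characteristic function of $\Xi$, from $H$ to $H_t$. Proposition 3 then replaces $F$ by $Mm_t$. This changes $\Xi$ by at most $N^\delta/(\eta\sqrt M)\le\eta$ in $L^{k_0}$. So $\Xi_t$ satisfies all conclusions of Proposition 2 for $|x|\le1$, $t^2\le\eta\le1$.

For $z=x+i\eta$ with $|x|\le\frac12$ and $2t^2\le\eta\le\frac12$, expand

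$$\Xi_t(z+\eta w/2)=\sum_{n\ge0} b_nw^n.$$

Cauchy's formula gives $\|b_n\|_{k_0}\le C$. The mean of $\mathbb E|\Xi_t|^2$ over $|w|=1$ and its value at $w=0$ both equal $\mathcal V+O(\eta)$. By Parseval's identity,

$$\sum_{n\ge1}\|b_n\|_2^2\le C\eta,\qquad\text{and in particular}\quad\|\Xi_t'(z)\|_2\le C\eta^{-1/2}.\tag{8}$$

Now take $\eta=2t^2$. The function $m_t$ is bounded and holomorphic within distance $c_1t$ of $z$, so $|b_n|\le C\sqrt M(Ct)^n$. Hence, for a fixed $n_0$,

$$\Xi_t(x)=\sum_{n\le n_0}(-2i)^nb_n+O(1/N).$$

It follows that $\|\Xi_t(x)\|_{k_0}\le C$ and $\|\Xi_t(x)-\Xi_t(x+2it^2)\|_2\le Ct$. Integrate (8) along a rectangular path of height $|x|+2t^2$. This gives

$$\|\Xi_t(x)-\Xi_t(2it^2)\|_2\le C(|x|^{1/2}+t)\qquad(|x|\le\tfrac14).$$

By interpolation, the difference also tends to zero in $L^k$ for $|x|\le\vartheta_N$.

Finally, $\operatorname{Im}\Xi_t(2it^2)$ is bounded in $L^{k_0}$ and converges in law to a Gaussian. It can therefore be coupled to that Gaussian with an $L^k$ error $o(1)$. Since $\varrho-\mathbb E\varrho=\sqrt M\operatorname{Im}\Xi_t/\pi$, the claim follows. ∎

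## 4 Level correlations: results and asymptotics

The theorems are stated in the original units of Secs. 2.1 and 2.2.

### 4.1 Domain $\omega\ll\Gamma$

**Theorem 1.** *Let $1<\gamma<\mu<2$, assume (L) and (D), and fix $E$. Then $Np(E)\Delta\to1$ as $N\to\infty$, and the following hold.*

*(a) For each $k$, uniformly on compact sets,*

$$\Delta^k\rho_k(s_1\Delta,\dots,s_k\Delta)\to\det[S_1(s_i-s_j)]_{i,j\le k}.$$

*In particular, the points $(\lambda_n-E)/\Delta$ converge in law to the GUE sine process.*

*(b) For every sequence $\vartheta_N\to0$, uniformly in $0<|\omega|\le\vartheta_N\Gamma$,*

$$
R(\omega)=1+\frac{\Delta}{\pi\Gamma}-\frac{\Delta^2}{2\pi^2\omega^2}\Big[1-\cos\Big(\frac{2\pi\omega}\Delta\Big)e^{-\omega^2/E_{Th}^2}\Big]+o\Big(\frac\Delta\Gamma+\frac{\Delta^2}{\Delta^2+\omega^2}\Big),\tag{9}
$$

*with $\Gamma$ and $E_{Th}$ given by (3).*

*(c) Let $\varrho_*$ be Gaussian with mean $1/\Delta$ and variance $1/(\pi\Delta\Gamma)$. For fixed distinct $s_1,\dots,s_k$ and $x_i=s_iE_{Th}$,*

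$$
\mathbb E\prod_{i=1}^k\big(\rho(x_i)-\rho_1(x_i)\big)=\mathbb E\det\Big[S_{\varrho_*}(x_i-x_j)-\frac{\delta_{ij}}\Delta\Big]_{i,j\le k}+o(E_{Th}^{-k}).
$$

The entries of the last determinant are of order $E_{Th}^{-1}$, so the error in (c) is of lower order than the natural size of the correlator.

*Proof.* Take $k_0>\max(k,2)$. By inclusion–exclusion, the sum defining $\rho_k$ is $r^{-k}$ times a polynomial of degree at most $k$ in observables $\operatorname{Tr}\psi(H)$. Apply Proposition 4 with $B\le CN^{2k_0}$, and then Proposition 5. For $|x_i|\le\frac12$ we get

$$
\rho_k(x_1,\dots,x_k)=\int\mathbb E\det[\mathcal K(x_i',x_j')]\prod_i\varphi_r(x_i-x_i')\,dx_i'+O(N^{-k_0}).\tag{10}
$$

Together with (7) and $Mr\to0$, this proves $Mp(E)\Delta\to1$ and the limit in (a). Convergence in law follows because the sine process is determined by its correlation functions.

Equations (7) and (10) also give $\rho_1(x)=\mathbb E\varrho(x)+o(\sqrt M)$. For $|x|\le CM^{-1/2}$ this equals $1/\Delta+o(\sqrt M)$, by (7). Multiply $\chi$ by a factor $1+o(1)$ so that its variance is $1/(\pi\Delta\Gamma)$, and put $\varrho_*=1/\Delta+\chi$.

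Below, primes denote points within $O(r)$ of the unprimed ones, and errors are measured in $L^{\max(k,2)}$. Propositions 5 and 6 give, for $x=o(1)$,

$$\mathcal K(x',x')-\rho_1(x)=\chi+o(\sqrt M).\tag{11}$$

Let $L=\min(M,|x-y|^{-1})$. We have $|\partial_\rho S_\rho|\le1$ and $|\partial_xS_\rho(x)|\le C|\rho|\min(|\rho|,|x|^{-1})$. For $|x|,|y|\le CM^{-1/2}$, the same propositions therefore give

$$\mathcal K(x',y')=S_{\varrho_*}(x-y)+o(\sqrt M+L).\tag{12}$$

For (b), take $x=-y=\omega/2$. By (10), up to an error $O(1)$, the difference $\rho_2(x,y)-\rho_1(x)\rho_1(y)$ is an average over $x',y'$ of

$$\operatorname{Cov}\big(\mathcal K(x',x'),\mathcal K(y',y')\big)-\mathbb E\,\mathcal K(x',y')\mathcal K(y',x').$$

By (11), the covariance is $1/(\pi\Delta\Gamma)+o(M)$.

We claim that the last expectation is $\mathbb ES_{\varrho_*}(\omega)^2+o(M+L^2)$. If $|\omega|\sqrt M$ stays bounded, this follows from (12). If $|\omega|\sqrt M\to\infty$, both expectations are $o(M)$, by Proposition 5 and the bound $|S_\rho(\omega)|\le1/|\omega|$. Every sequence of frequencies has a subsequence of one of these two kinds, so the claim holds uniformly.

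Now divide by $\rho_1(x)\rho_1(y)=\Delta^{-2}(1+o(1))$. Formula (9) follows from

$$\mathbb E\cos(2\pi\varrho_*\omega)=\cos(2\pi\omega/\Delta)\,e^{-2\pi\omega^2/\Delta\Gamma}.$$

For (c), the smoothing windows are disjoint. Expanding the product and using (10), the left side is an average of $\mathbb E\det[\mathcal K(x_i',x_j')-\delta_{ij}\rho_1(x_i)]$, up to $O(1)$. By (11) and (12), each entry is $O(\sqrt M)$ and differs from the claimed entry by $o(\sqrt M)$. Hölder's inequality and $E_{Th}^{-1}\asymp\sqrt M$ finish the proof. ∎

### 4.2 Fractal dimension

The same estimates show that the phase is indeed extended and non-ergodic.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $\delta>0$ and consider the normalized eigenvectors $\Psi_n$ with $|\lambda_n-E|\le N^{D-1}$. With probability tending to one, all of them satisfy $\max_j|\Psi_n(j)|^2\le N^{-D+\delta}$, and all but a vanishing fraction satisfy*

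$$N^{-D-\delta}\le\sum_j|\Psi_n(j)|^4\le N^{-D+\delta}.$$

*Proof.* Take first $\sigma=1$, so that the window is $[-1,1]$ in miniband units. We have $|\Psi_n(j)|^2\le M^{-1}\Theta(\lambda_n+i/M)$. Both upper bounds follow from Proposition 4 with $2\kappa\le\delta$.

By Proposition 1, $\operatorname{Im}F(i)$ and $\operatorname{Im}F(i/10)$ both equal $\pi p(E)M(1+o(1))$ w.o.p. Eigenvalues outside $[-1,1]$ contribute at most $\frac15\operatorname{Im}F(i)$ to the latter. So the window contains at least $cM$ eigenvalues.

Let $\mathcal J=\{j:\operatorname{Im}G_{jj}(i)>N^{-\delta/2}\}$. Bound (B.3) below gives

$$\mathbb E|\mathcal J|\le CMN^{\alpha\delta/2},\qquad \mathbb E\sum_{j\notin\mathcal J}\operatorname{Im}G_{jj}(i)\le CMN^{-(1-\alpha)\delta/2}.$$

Also $\sum_{|\lambda_n|\le1}|\Psi_n(j)|^2\le2\operatorname{Im}G_{jj}(i)$. Hence, with probability tending to one, $|\mathcal J|\le MN^{\delta/2}$ and all but $o(M)$ of the eigenvectors have weight at least $\frac12$ on $\mathcal J$. For these, $\sum_j|\Psi_n(j)|^4\ge1/(4|\mathcal J|)$.

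For other $\sigma$, cover the window by finitely many windows of the kind just treated. All estimates are locally uniform in $E$. ∎

## 5 Discussion and Conclusions

Theorem 1 gives the Thouless energy a direct meaning. In each sample the levels are rigid, but their density fluctuates between samples by a relative amount $\sqrt{\Delta/\pi\Gamma}$. Over a distance $E_{Th}$ this changes the level count by order one and dephases the oscillations. The same fluctuation produces the weak attraction $\Delta/\pi\Gamma$ in (9). Under (L) and (D), the width $\Gamma$ depends only on $p(E)$ and on the tail of the entries.

The correction to [1] can be located precisely. Appendix B shows that

$$\frac2\Gamma=\frac{d}{d\eta}\,\mathbb E\log(\eta+\Gamma_\eta A)\Big|_{\eta=0},$$

where $\Gamma_\eta$ solves the cavity equation (B.7) and equals $\Gamma_*$ at $\eta=0$. Differentiating at fixed $\Gamma_\eta$ gives the averaged decay time $1/\Gamma=\mathbb E(2\Gamma_*A)^{-1}$, which is Eq. (38) of [1]. The response of $\Gamma_\eta$ to $\eta$ adds the second term in (3). It increases $1/\Gamma$ by a factor of about $1.41$ at $\mu=3/2$. The factor tends to $2$ as $\mu\to1$ and to $1$ as $\mu\to2$.

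In this comparison we read the parameter $\Gamma_0$ of [1] as the scale of the self-energy, as in Eq. (31) there. Eq. (22) of [1] evaluates to $2\Gamma_*$, and using that value would increase the discrepancy.

We have not treated real symmetric matrices, frequencies $\omega\gtrsim\Gamma$, or the boundaries $\gamma=1$ and $\gamma=\mu$. The real case needs a substitute for the determinantal formula of Appendix E.

## A Tree expansion: proof of Proposition 1

A superscript $(S)$ denotes removal of the rows and columns in $S$, and $\Xi^{(S)}=(F^{(S)}-\mathbb EF)/\sqrt M$. The symbol $\mathbb E_S$ averages over all entries in those rows, and $\mathbb E_{v}$ over one diagonal entry. Covariances are bilinear.

Let $\mathbf h$ be the first column without its diagonal entry. Schur's formula gives

$$
G_{11}=\frac1{v_1-u},\qquad u=z+\mathbf h^*G^{(1)}\mathbf h,\qquad Y:=F-F^{(1)}=u'G_{11},\qquad |u'|\le\frac{\operatorname{Im}u}\eta,\tag{A.1}
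$$

where $u'=\partial_zu$. Thus $|Y|\le1/\eta$, and removing a row changes $\Xi$ by at most $(\eta\sqrt M)^{-1}\le1$. Since $p_0$ is bounded,

$$\mathbb E_v|v-u|^{-1}\le CW^{-1}\log N\qquad(\operatorname{Im}u\ge1/N).\tag{A.2}$$

For an edge $e=\{i,j\}$, let $\delta_e\Phi=\Phi-\Phi|_{h_e=0}$.

**Lemma A.1.** *Let $T$ be a tree with $n\ge1$ edges that contains the vertex $1$. Let $j\ne1$ be a leaf, and let $S$ be the set of the other vertices. Let $\Phi=\prod_{e\in T}\delta_e\,G_{11}$, where any fixed set of other edges may be set to zero. Then, for all values of the remaining entries,*

$$\mathbb E_{v_j}|\mathbb E_S\Phi|\le C_nW^{-1}(\beta/N)^n\log N.$$

*Proof.* If $\phi$ is bounded and holomorphic in a half-plane $\operatorname{Im}x<c$ with $c>0$, Taylor's formula gives

$$\phi(x)=\sum_{l<q}\frac{i^l}{l!}\phi^{(l)}(x-i)+\frac{i^q}{(q-1)!}\int_0^1y^{q-1}\phi^{(q)}(x-iy)\,dy.$$

Take $q=2n+2$, integrate against $p_0(E+x)$, and move the derivatives onto $p_0$. After rescaling by $W$, this replaces the average over each $v_i$, $i\in S$, by integration against a complex measure $\varsigma$ on $\{-W\le\operatorname{Im}v<0\}$. It satisfies

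$$\int(W/|\operatorname{Im}v|)^{2n+1}\,d|\varsigma|\le C_n.$$

Fix such complex $v_i$, and let $b=\min_{i\in S}|\operatorname{Im}v_i|$. Then $\operatorname{Im}G=G\Lambda G^*=G^*\Lambda G$, with $\Lambda$ positive, diagonal, and at least $b$ on $S$. Consequently

$$|G_{il}|\le1/b,\qquad |G_{ij}|^2,\ |G_{ji}|^2\le|G_{jj}|/b\qquad(i,l\in S).$$

Consider a derivative of $G_{11}$ of order $d$ in the tree edges, in which the edge at $j$ occurs twice or not at all. It is a sum of products of $d+1$ Green function entries, in which the index $j$ occurs twice or not at all. It is therefore at most $Cb^{-d}(b^{-1}+|G_{jj}|)$.

Averaging over the sign of $h_e$ turns $\delta_e\phi$ into

$$\tfrac12\phi(h_e)+\tfrac12\phi(-h_e)-\phi(0)=\tfrac12\int_{-1}^1(1-|\tau|)\,\partial_\tau^2\phi(\tau h_e)\,d\tau.$$

Use the right side when $|h_e|\le W$ and the left side otherwise. In every resulting term, (A.2) bounds the $v_j$-average of $|G_{jj}|$. We obtain the bound

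$$C(W/b)^{2n+1}\,W^{-1}\log N\prod_{e\in T}\min(1,|h_e|^2/W^2).$$

Integration over the $h_e$ and against $|\varsigma|$ proves the lemma. ∎

**Lemma A.2.** *If $f:\mathbb C\to\mathbb C$ satisfies $|\nabla f(\xi)|\le C(1+|\xi|)^k$, then*

$$
\mathbb E[\Xi f(\Xi)]=\frac N{\sqrt M}\operatorname{Cov}\big(G_{11},f(\Xi)-f(\Xi^{(1)})\big)+O\Big(\frac{\beta\log N}\eta\,\mathbb E(1+|\Xi|)^k\Big).\tag{A.3}
$$

*Proof.* By exchangeability, it suffices to bound $NM^{-1/2}\operatorname{Cov}(G_{11},f(\Xi^{(1)}))$. We may assume $f(0)=0$.

A *state* consists of a tree $T$ with vertex set $S\ni1$, together with a set of deleted edges. It defines $\Phi$ as in Lemma A.1, and the number $\mathcal C=\operatorname{Cov}(\Phi,f(\Xi^{(S)}))$. We start from the one-vertex tree with no deleted edges.

List the undeleted edges $e_1,e_2,\dots$ between $S$ and its complement, and set them to zero one at a time. This gives $\Phi=\Phi_{\rm cut}+\sum_l\Phi_l$. Here $\Phi_l$ belongs to the state in which $e_l$ is added to the tree and $e_1,\dots,e_{l-1}$ are deleted.

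The term $\Phi_{\rm cut}$ depends only on entries inside $S$, so it is independent of $\Xi^{(S)}$. With $j_l$ the new vertex, we get

$$\mathcal C=\sum_l\mathcal C_l+\sum_l\operatorname{Cov}\big(\Phi_l,\ f(\Xi^{(S)})-f(\Xi^{(S\cup j_l)})\big).$$

The difference in the last covariance does not depend on the rows in $S$. It is bounded by $C(\eta\sqrt M)^{-1}(1+|\Xi^{(S\cup j_l)}|)^k$, which does not depend on $v_{j_l}$. So Lemma A.1 applies.

There are at most $n!N^n$ states with $n$ edges. After multiplication by $N/\sqrt M$, the error terms of generation $n$ total at most

$$C_n\beta^n\eta^{-1}\log N\;\mathbb E(1+|\Xi|)^k.$$

Stop at a fixed $n$ with $N\beta^{n-1}\le1$. The remaining numbers $\mathcal C_l$ are bounded directly by Lemma A.1 and $|\Xi^{(S)}|\le2N/(\eta\sqrt M)$. Their total obeys the same bound with an extra factor $N$. ∎

By (A.1) and (A.2), the first term on the right of (A.3) is $O(\eta^{-1}\log N\,\mathbb E(1+|\Xi|)^k)$. The choice $f=\bar\xi|\xi|^{2l-2}$ yields

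$$\mathbb E|\Xi|^{2l}\le C\eta^{-1}\log N\;\mathbb E(1+|\Xi|)^{2l-2}.$$

With Hölder's inequality this gives the moment bound of Proposition 1. One telescoping step and Lemma A.1 with $n=1$ give

$$\mathbb EG_{11}=\mathbb E(v_1-z)^{-1}+O(W^{-1}\beta\log N),$$

which is the bound on the mean. ∎

The last argument also applies when $v_1$ is replaced by the constant $-iW$. For bounded $z$ it gives $\mathbb E[u/(u+iW)]=O(\beta\log N)$. Since $\operatorname{Re}\frac u{u+iW}\ge\frac{|u|^2}{|u+iW|^2}$, we obtain

$$\mathbb E\theta^2\le C\beta\log N,\qquad\theta:=\min(1,|u|/W).\tag{A.4}$$

## B Cavity equation and its solution: proof of Proposition 2

Let $|x|\le3$ and $M^{-1/2}\le\eta\le2$. Call a quantity *negligible* if it is $O(N^{-c}\eta^{-C})$ for some $c,C>0$. Write $Z\simeq Z'$ if $\mathbb E|Z-Z'|$ is negligible.

Put $J=\operatorname{Im}G^{(1)}$ and $y=M^{-1}\sum_jJ_{jj}^\alpha$. Then

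$$\operatorname{Im}u=\eta+\Sigma_d+\Sigma_o,\qquad \Sigma_d=\sum_j|\mathbf h_j|^2J_{jj},\qquad\Sigma_o=\sum_{j\ne l}\bar{\mathbf h}_jJ_{jl}\mathbf h_l.$$

### B.1 Fractional moments

We may assume $\delta_0<1-\alpha$. By (L), for all $\tau>0$,

$$1-\mathbb Ee^{-\tau|X|^2}\le C\tau^\alpha,\qquad |\mathbb Ee^{-\tau|X|^2}-e^{-\tau^\alpha}|\le C\tau^{\alpha+\delta_0}.$$

Taking products and using $J_{jj}\le1/\eta$, we get

$$
1-\mathbb E_1e^{-\tau\Sigma_d}\le Cy\tau^\alpha,\qquad|\mathbb E_1e^{-\tau\Sigma_d}-e^{-y\tau^\alpha}|\le Cy\tau^\alpha\big(\tau/(M\eta)\big)^{\delta_0}.\tag{B.1}
$$

The first bound gives $\mathbb E_1\Sigma_d^q\le Cy^{q/\alpha}$ for $0<q<\alpha$. The phase average of $\Sigma_o$ vanishes. By Jensen's inequality, $\mathbb E_1(\operatorname{Im}u)^q\le C(1+y^{q/\alpha})$.

For $\frac12<q\le1$, a change of variable gives

$$
W\,\mathbb E_{v_1}(\operatorname{Im}G_{11})^q=(\operatorname{Im}u)^{1-q}\int p\Big(E+\frac{\operatorname{Re}u+w\operatorname{Im}u}W\Big)\frac{dw}{(1+w^2)^q}.\tag{B.2}
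$$

These estimates hold for every principal minor. Let $y_n$ be the mean of $M^{-1}\sum_j(\operatorname{Im}G_{jj})^\alpha$ for a minor of size $n$. Then $y_0=0$ and $y_n\le C(1+y_{n-1}^{(1-\alpha)/\alpha})$. Since $\alpha>\frac12$, the sequence is bounded. Hence, for $H$ and its minors,

$$
\mathbb E\sum_j(\operatorname{Im}G_{jj})^q\le C_qM\quad(\tfrac12<q\le1),\qquad \mathbb E(\operatorname{Im}u)^q\le C_q\quad(0<q<\alpha).\tag{B.3}
$$

### B.2 Removal of the off-diagonal part

Fix $q_0\in(\frac12,\alpha)$, and let $Z=1+M^{-1}\sum_jJ_{jj}^{q_0}$, so that $\mathbb EZ\le C$. Since $0\le J\le1/\eta$,

$$\sum_{j,l}|J_{jl}|^{2q_0}\le(MZ)^2,\qquad \sum_{j,l}|J_{jl}|^2\le C\eta^{-2}MZ.$$

Take $q=\lambda+(1-\lambda)q_0<\alpha$ with $\lambda>0$. Averaging over phases and then using Hölder's inequality gives

$$
\mathbb E_1\min(1,\Sigma_o^2)\le\sum_{j\ne l}\mathbb E_1|\mathbf h_j\mathbf h_lJ_{jl}|^{2q}\le C\eta^{-2}Z^2M^{2-2q/\alpha-\lambda}.
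$$

The exponent of $M$ is negative when $q$ is close to $\alpha$. Taking square roots and then expectations, we see that $\mathbb E\min(1,|\Sigma_o|)$ is negligible.

Let $g(w)$ be $w^{1-\alpha}$ or $\log w$. Then $g(\operatorname{Im}u)\simeq g(\eta+\Sigma_d)$. On $\{|\Sigma_o|\le1\}$ this holds because $g$ is $C/\eta$-Lipschitz on $[\eta,\infty)$. On the complement it follows from Hölder's inequality and the moment bounds of Sec. B.1.

Now insert (B.1) into the representations

$$w^{1-\alpha}=c\int_0^\infty(1-e^{-\tau w})\tau^{\alpha-2}d\tau,\qquad\log w=\int_0^\infty(e^{-\tau}-e^{-\tau w})\frac{d\tau}\tau.$$

We obtain

$$\mathbb E_1g(\operatorname{Im}u)\simeq\mathbb E_A\,g(\eta+y^{1/\alpha}A).\tag{B.4}$$

The same representations show that the right side is concave and $C/\eta$-Lipschitz in $y$.

### B.3 The self-consistency equation

Put

$$b_0=p(E)\int\frac{dw}{(1+w^2)^\alpha}=p(E)\frac{\sqrt\pi\,\Gamma_{\!e}(\alpha-\frac12)}{\Gamma_{\!e}(\alpha)},\qquad \mathcal P(y)=b_0\,\mathbb E_A(\eta+y^{1/\alpha}A)^{1-\alpha}.$$

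Since $p$ is bounded and Lipschitz, the integral in (B.2) at $q=\alpha$ is $b_0+O(\theta^c)$. By (A.4), (B.3) and (B.4),

$$W\,\mathbb E_1(\operatorname{Im}G_{11})^\alpha\simeq\mathcal P(y).\tag{B.5}$$

Let $y^+$ be the analogue of $y$ for the full matrix. Define $\tilde y$ and $\tilde y^+$ by replacing each power $w^\alpha$ in these sums by $(w^\alpha-M^{-\alpha})_+$. Bound (B.3) at $q=q_0$ gives $\tilde y\simeq y$ and $\tilde y^+\simeq y^+$.

Padded with zeros, $G^{(1)}$ differs from $G$ by a rank-one matrix of norm at most $2/\eta$. The truncated power is $M^{1-\alpha}$-Lipschitz. Hence $|\tilde y^+-\tilde y|\le2M^{-\alpha}/\eta$ deterministically.

Let $f$ be 1-Lipschitz with $|f|\le1$. Exchangeability gives

$$\mathbb E[y^+f(\tilde y^+)]=W\,\mathbb E[(\operatorname{Im}G_{11})^\alpha f(\tilde y^+)].$$

Replace $\tilde y^+$ by $\tilde y$, which does not depend on the first row, and use (B.5). We find that

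$$\mathbb E\big[(\tilde y-\mathcal P(\tilde y))f(\tilde y)\big]\ \text{ is negligible.}\tag{B.6}$$

The function $y-\mathcal P(y)$ is convex. It equals $-b_0\eta^{1-\alpha}$ at zero and has a unique zero $y_*\le C$. It therefore has the sign of $y-y_*$, and modulus at least $c\eta^{1-\alpha}|y-y_*|$. Choosing $f(y)=\max(-1,\min(1,y-y_*))$ in (B.6) yields $y\simeq y_*$.

The number $\Gamma_\eta=y_*^{1/\alpha}$ solves

$$\Gamma_\eta^\alpha=b_0\,\mathbb E(\eta+\Gamma_\eta A)^{1-\alpha}.\tag{B.7}$$

Up to normalization, this is the saddle point equation of [1,5] at imaginary frequency. At $\eta=0$ its positive solution is $\Gamma_*$, and always $\Gamma_\eta\ge\Gamma_*$.

At a solution, the $\Gamma_\eta$-derivative of the left side minus the right side is at least $(2\alpha-1)\Gamma_\eta^{\alpha-1}$. Also, $A$ has all negative moments. So $\Gamma_\eta$ and $\ell(\eta):=\mathbb E\log(\eta+\Gamma_\eta A)$ are smooth on $[0,2]$. Differentiation gives

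$$
\partial_\eta\Gamma_\eta\big|_{0}=\frac{1-\alpha}{2\alpha-1}\,\frac{\mathbb EA^{-\alpha}}{\mathbb EA^{1-\alpha}}=\frac{2-\mu}{\mu(\mu-1)\Gamma_{\!e}(2-\frac2\mu)},\qquad
\ell'(0)=\frac{\mathbb EA^{-1}+\partial_\eta\Gamma_\eta|_0}{\Gamma_*}=\frac2\Gamma.
$$

By (B.4), $\mathbb E_1\log\operatorname{Im}u(z)\simeq\ell(\eta)$. Since $\operatorname{Im}u$ is positive and harmonic, the second derivatives of the left side are at most $C/\eta^2$. Finite differences with step $\eta N^{-c/2}$ show that the gradients also agree up to a negligible error. Thus, for $|x|\le2$ and $\eta\le1$,

$$\mathbb E_1\frac{\overline{u'}}{\operatorname{Im}u}=(\partial_\eta-i\partial_x)\,\mathbb E_1\log\operatorname{Im}u\simeq\ell'(\eta).\tag{B.8}$$

Both sides are $O(1/\eta)$, so the error is also negligible in $L^2$.

### B.4 Gaussian fluctuations

Let $f$ have polynomially bounded first and second derivatives. In (A.3), expand $f(\Xi^{(1)}+Y/\sqrt M)$ to first order. By (A.2) and Proposition 1, up to a negligible error,

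$$\mathbb E[\Xi f(\Xi)]=W\,\mathbb E\Big[(G_{11}-\mathbb EG_{11})\big(Y\,\partial f(\Xi^{(1)})+\bar Y\,\bar\partial f(\Xi^{(1)})\big)\Big].$$

Here $W|\mathbb EG_{11}|\le C$. Equations (A.1) and (A.2) give

$$\mathbb E_{v_1}|Y|\le C\theta\eta^{-1}\log N,\qquad W\mathbb E_{v_1}[G_{11}Y]=\frac{u'}W\,m_p'(E+u/W)=O(\theta/\eta),$$

$$W\mathbb E_{v_1}[G_{11}\bar Y]=\frac{\overline{u'}}{\operatorname{Im}u}\operatorname{Im}m_p(E+u/W)=\pi p(E)\frac{\overline{u'}}{\operatorname{Im}u}+O(\theta/\eta).$$

Use (A.4), (B.8), Proposition 1 and the Cauchy–Schwarz inequality. We arrive at

$$\mathbb E[\Xi f(\Xi)]=\pi p(E)\,\ell'(\eta)\,\mathbb E\,\bar\partial f(\Xi)+O(N^{-c}\eta^{-C}),\tag{B.9}$$

where the exponents depend on $f$ only through its order of growth. If $\kappa_0$ is small, the error is $O(\eta)$ for $\eta\ge N^{-\kappa_0}$. Also $\pi p(E)\ell'(\eta)=\mathcal V+O(\eta)$.

The choices $f=\bar\xi|\xi|^{2l-2}$ give the variance and, inductively, the moment bound. For $f=g(\operatorname{Im}\xi)$ with $g$ a real trigonometric function, take imaginary parts in (B.9). Every limit $Z$ of $\operatorname{Im}\Xi$ then satisfies $\mathbb E[Zg(Z)]=\frac{\mathcal V}2\mathbb Eg'(Z)$, which characterizes the Gaussian law. ∎

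## C Construction of $H_0$

**Off-diagonal entries.** Let $\nu$ be the law of $h_{12}$. On $|h|\ge a/4$ it has a planar density comparable to $M^{-1}|h|^{-2-\mu}$.

Tile $\mathbb C$ by squares $Q$ of side $a$ with centers $c_Q\in a\mathbb Z^2$, and put $Q'=\{h\in Q:|h-c_Q|\ge a/4\}$. On $Q'$ the density of $\nu$ is at least

$$c\,M^{-1}a^{-\mu}\cdot\nu(Q)\,a^{-2}.\tag{C.1}$$

For the central square this follows from $\nu(Q)\le1$. On any other square the density varies by a bounded factor, and $M^{-1}a^{-\mu}\le1$.

Let $\pi_Q$ be the real polynomial of degree at most $K$ in $(\operatorname{Re}h,\operatorname{Im}h)$ such that

$$\int_{Q'}P\,\pi_Q\,d^2h=\int_Q\big(e^{-s\partial\bar\partial}P-P\big)\,d\nu\qquad\text{for all polynomials }P\text{ of degree}\le K.$$

Rescale to the unit square and use the equivalence of norms on polynomials. This gives $|\pi_Q|\le C_K\,sa^{-2}\,\nu(Q)a^{-2}$ on $Q'$. Since $sa^{-2}=c_KM^{-1}a^{-\mu}$, this is at most half of (C.1) when $c_K$ is small.

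Thus $\nu_0=\nu+\sum_Q\pi_Q\mathbf 1_{Q'}\,d^2h$ is a probability measure, with $\nu_0\le2\nu$ and $\nu_0(Q)=\nu(Q)$. By uniqueness of $\pi_Q$, it is invariant under $h\to-h$ and $h\to\bar h$. We take it as the off-diagonal law of $H_0$.

Adding an independent complex Gaussian of variance $s$ acts on polynomials as $e^{s\partial\bar\partial}$. Hence, for $h^0\sim\nu_0$ and $h\sim\nu$,

$$\mathbb E[P(h^0+\sqrt s\,U_{12})\mid h^0\in Q]=\mathbb E[P(h)\mid h\in Q]\qquad(\deg P\le K).\tag{C.2}$$

**Diagonal entries.** Put $s'=s/W^2\le1/N$ and

$$p_K=\sum_{j<K}\frac{(-s'/2)^j}{j!}\,p^{(2j)}.$$

By Taylor's formula for the heat semigroup, the convolution of $p_K$ with a Gaussian of variance $s'$ is within $CN^{-K}$ of $p$ in $L^1$.

Let $\Upsilon:\mathbb R\to[\frac14,4]$ be smooth, with bounded derivatives, and equal to the identity on $[\frac12,2]$. Let $p_0$ be the probability density proportional to $p\,\Upsilon(p_K/p)$. By (D),

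$$\|p_0-p_K\|_{L^1}\le C\int|p_K/p-1|^K\,p\le CN^{-K}.$$

Condition (D) also gives $\|p_0^{(j)}\|_{L^1}\le C_j$ and $\|p_0-p\|_{L^1}\le C/N$. So $H_0$ is admissible, and the diagonals of $H_t$ and $H$ are within $CN^{1-K}$ in total variation.

## D Green function comparison

We use the Ward identity $\sum_l|G_{il}|^2=\operatorname{Im}G_{ii}/\eta$. It implies $|\partial_\eta G_{ij}|\le\Theta/\eta$, and hence

$$\Theta(x+i\eta/L)\le L\,\Theta(x+i\eta)\qquad(L\ge1).\tag{D.1}$$

### D.1 Proof of Proposition 3

Condition on a regular $H_0$. Fix a small $\delta>0$, and suppose $\eta\ge N^{3\delta}/M$. Let $\mathsf B_\tau$ be a Hermitian Brownian motion and $\zeta=\zeta(z)$. For $0\le\tau\le t$ define

$$z_\tau=\zeta-\tau m_0(\zeta),\qquad G_\tau=(H_0+M^{-1/2}\mathsf B_\tau-z_\tau)^{-1},\qquad n_\tau=M^{-1}\operatorname{Tr}G_\tau.$$

Then $z_t=z$ and $n_0=m_t(z)$. The height $\eta_\tau=\operatorname{Im}z_\tau$ decreases at the rate $\operatorname{Im}n_0\asymp1$, starting from $\eta_0\ge c_1t$. Itô's formula gives

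$$dG_\tau=-M^{-1/2}G_\tau\,d\mathsf B_\tau\,G_\tau+(n_\tau-n_0)G_\tau^2\,d\tau.$$

Stop when $|n_\tau-n_0|$ reaches $N^{2\delta}/(M\eta_\tau)$, or when an entry of $G_\tau$ reaches modulus $2/\eta_0$.

Until then, by the Ward identity, the martingale part of $n_\tau$ has quadratic variation at most $C(M\eta_\tau)^{-2}$. A dyadic decomposition in $\eta_\tau$ shows that w.o.p. it is at most $N^\delta/(M\eta_\tau)$ at all times. The drift coefficient satisfies

$$|M^{-1}\operatorname{Tr}G_\tau^2|\le\frac{\operatorname{Im}n_\tau}{\eta_\tau}\le-\frac{\dot\eta_\tau}{\eta_\tau}+\frac{N^{2\delta}}{M\eta_\tau^2}.$$

So the Gronwall factor between times $\tau'<\tau$ is at most $C\eta_{\tau'}/\eta_\tau$. This gives $|n_\tau-n_0|\le CN^\delta\log N/(M\eta_\tau)$.

For an entry of $G_\tau$, the initial modulus is at most $1/\eta_0$. The quadratic variation is at most $C\eta_0^{-2}/(M\eta)\le CN^{-3\delta}\eta_0^{-2}$. The total drift is at most $CN^{2\delta}/(\eta_0M\eta)\le CN^{-\delta}/\eta_0$.

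Hence w.o.p. the process is not stopped before time $t$. Since $\delta$ is arbitrary, (D.1) extends the bound on $\Theta$ down to $\eta=1/M$. ∎

### D.2 Proof of Proposition 4

Starting from $H_t$, replace the off-diagonal entries by those of $H$ one at a time, and keep the diagonal. Call the resulting matrices *hybrids*. The last hybrid is within $CN^{1-K}$ of $H$ in total variation.

At the step for the edge $e$, couple $h^0_e$ and $h_e$ so that they lie in the same square $Q$. Expand an observable $\mathcal O$ in this entry around $c_Q$. By (C.2), the terms of degree at most $K$ have equal expectations. Also $|\sqrt s\,U_e|\le a$ w.o.p.

If the derivatives of $\mathcal O$ are polynomially bounded, the step therefore changes $\mathbb E\mathcal O$ by at most

$$Ca^{K+1}\,\mathbb E\sup|\nabla_e^{K+1}\mathcal O|+O(N^{-n})\quad\text{for every }n.\tag{D.2}$$

The supremum is over changes of size at most $3a$ in the entry $e$ of the current hybrid. If $a\Theta=o(1)$, the resolvent identity shows that such a change at most doubles $\Theta$, and moves each $G_{ij}$ by at most $Ca\Theta^2$.

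*Step 1: all hybrids satisfy $\Theta\prec1/t$ for $|x|\le1$ and $1/M\le\eta\le1$.* For $\eta\ge t$ this is trivial. Suppose it holds at height $N^{\kappa'}\eta$. By (D.1), $\Theta\le N^{2\kappa'}/t$ at height $\eta$ w.o.p.

Take $\mathcal O=(1+|tG_{ij}|^2)^l$. On this event,

$$\sup|\nabla_e^{K+1}\mathcal O|\le C\,\mathcal O\,(N^{4\kappa'}/t)^{K+1}.$$

By (4) and (D.2), each step multiplies $\mathbb E\mathcal O$ by at most $1+N^{-2}$. Initially $\mathbb E\mathcal O\le N$, by Proposition 3. So $\mathbb E\mathcal O\le3N$ for all hybrids and every fixed $l$, which proves the bound at height $\eta$.

Finitely many iterations reach $\eta=1/M$. A grid argument makes the bound simultaneous in $x$. With (4), this proves the last assertion of Proposition 4.

*Step 2: derivatives of the observables.* For $1\le j\le K+1$, the Ward identity gives $|\nabla_e^jF|\le C\Theta^j/\eta$. For $\operatorname{Tr}\psi(H)$ use the Helffer–Sjöstrand formula

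$$\operatorname{Tr}\psi(H)=\frac1\pi\int\bar\partial\tilde\psi(z)\,F(z)\,d^2z.$$

The extension $\tilde\psi$ is chosen with support in $\operatorname{supp}\psi\times[-r,r]$ and with $|\bar\partial\tilde\psi|\le Cr^{-1}(|\eta|/r)^{K+2}$.

Apply Step 1 at height $1/M$, pass to the perturbed matrix, and then use (D.1). This gives $\Theta\le N^{\kappa'}r/(t|\eta|)$ w.o.p. on that support.

So observables of both types satisfy $\sup|\nabla_e^jZ_i|\le C(N^{2\kappa'}/t)^j$ w.o.p. Their derivatives are also polynomially bounded deterministically, because $\Theta\le1/|\eta|$. By (D.2), the total change of $\mathbb Ef(Z_1,\dots,Z_n)$ is at most

$$CB\big(N^{2-7\kappa'K}+N^{1-K}\big)\le CBN^{-3k_0}.\qquad∎$$

## E Evaluation of the kernel: proof of Proposition 5

We use the formula of Brézin–Hikami and Johansson [20,21]. For a fixed Hermitian $H_0$, the eigenvalues of $H_0+\sqrt s\,U$ are determinantal with kernel

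$$
\mathcal K_0(x,y)=\frac1{(2\pi i)^2s}\int_{\mathcal L}dw\oint_{\mathcal C}dz\,\frac{e^{\phi_y(w)-\phi_x(z)}}{w-z},\qquad e^{\phi_x(z)}=e^{(z-x)^2/2s}\det(z-H_0).
$$

Here $\mathcal C$ encircles the spectrum of $H_0$ counterclockwise, and $\mathcal L$ is an upward vertical line to its right. We take $x\ne y$ in $[-1,1]$. The case $x=y$ follows by continuity.

**The phase.** We have $s\phi_x'(z)=z-x-tm_0(z)$, so by (6) the point $\zeta_x=\zeta(x)$ is a saddle. In the whole half-plane $\operatorname{Im}z\ge c_1t/2$,

$$t|m_0(z)-m_0(\zeta_x)|\le C\varepsilon|z-\zeta_x|.$$

For $|z|\le N/2$ this follows from (5). Otherwise it follows from $t|m_0|\le CW=CN/M$. Therefore, in that half-plane,

$$\phi_x(z)-\phi_x(\zeta_x)=\frac{(z-\zeta_x)^2}{2s}\,(1+O(\varepsilon)).\tag{E.1}$$

On the vertical line $w=\operatorname{Re}\zeta_y+i\tau$,

$$\partial_\tau\operatorname{Re}\phi_y(w)=\frac\tau s\Big(s\operatorname{Tr}|H_0-w|^{-2}-1\Big).$$

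The bracket decreases in $\tau>0$ and vanishes at $\tau=\operatorname{Im}\zeta_y$. Together with (E.1), this gives $|e^{\phi_y(w)-\phi_y(\zeta_y)}|\le e^{-ctM}$ for $|\tau|\le c_1t/2$. That part of the line can be ignored.

**The contours.** Choose $\mathcal C$ to be a long rectangle with horizontal sides at heights $\pm\operatorname{Im}\zeta_x$. Move $\mathcal L$ to $\operatorname{Re}w=\operatorname{Re}\zeta_y$, and then send the vertical sides of $\mathcal C$ to infinity.

The contours cross at $\zeta_\times=\operatorname{Re}\zeta_y+i\operatorname{Im}\zeta_x$ and at its conjugate. The pole at $w=z$ contributes

$$\frac1{2\pi is}\int_{\bar\zeta_\times}^{\zeta_\times}e^{\phi_y(z)-\phi_x(z)}dz=2\operatorname{Re}\frac{e^{\phi_y(\zeta_\times)-\phi_x(\zeta_\times)}}{2\pi i(x-y)}.$$

Put $d=\zeta_x-\zeta_y=(x-y)(1+O(\varepsilon))$ and $\Omega=\phi_y(\zeta_y)-\phi_x(\zeta_x)$. By (E.1), the last exponent equals $\Omega-|d|^2(1+O(\varepsilon))/2s$.

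In the remaining double integral, the parts with $w$ and $z$ in opposite half-planes have $|w-z|\ge ct$. They contribute $O(|e^\Omega|/t)$.

When both points are in the upper half-plane, write $z=\zeta_x+\xi_1$, $w=\zeta_y-i\xi_2$ and $\xi=\xi_1+i\xi_2$. By (E.1), this part equals

$$
\frac{e^\Omega}{2\pi i}\int_{\mathbb C}\frac{e^{-|\xi|^2/2s}}{d+\xi}\,\frac{d^2\xi}{2\pi s}+O\Big(\frac{\varepsilon|e^\Omega|}{\sqrt s}\Big)
=e^\Omega\,\frac{1-e^{-|d|^2/2s}}{2\pi i\,d}+O\Big(\frac{\varepsilon|e^\Omega|}{\sqrt s}\Big).
$$

Here we used that the angular mean of $1/(d+\xi)$ is $d^{-1}\mathbf 1_{|\xi|<|d|}$. The lower half-plane gives the complex conjugate.

**The result.** The Gaussian factors in the pole term and in the double integral cancel, up to $O(\varepsilon|e^\Omega|/\sqrt s)$. Hence

$$\mathcal K_0(x,y)=2\operatorname{Re}\frac{e^\Omega}{2\pi i(x-y)}+|e^\Omega|\;O\big(\varepsilon/\sqrt s+1/t\big).$$

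Finally, $\frac d{dx}\phi_x(\zeta_x)=-(\zeta_x-x)/s=-Mm_t(x)$, so $\Omega=M\int_y^xm_t$. The factor $|e^\Omega|$ has the form $g(x)/g(y)$ and cancels in determinants. Since $\operatorname{Im}\Omega=\pi\bar\varrho\,(x-y)$, the kernel $\mathcal K=|e^{-\Omega}|\mathcal K_0$ has the stated form. ∎
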